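# Conjugacy precludes acceleration: lower bounds for orthogonally invariant quasi-Newton and three-term conjugate gradient algorithms with exact line search

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many three-term conjugate gradient methods share the conjugacy condition with quasi-Newton methods. This article shows that, under the exact line search, no choice of their coefficients or update formula attains Nesterov's accelerated rate. We treat all symmetric, orthogonally invariant secant updates started from a multiple of the identity, with any rank and any scalar parameters. The full-memory updates that do not rescale the matrix include BFGS, DFP, SR1, PSB and all conjugate three-term methods. For each large condition number $\kappa$, we construct one strongly convex function with Lipschitz gradient, in a dimension independent of $\kappa$, on which all these methods need $\Omega(\kappa\log(1/\varepsilon))$ iterations to reach a small relative error $\varepsilon$. This order is sharp for the class. When rescaling and limited memory are allowed, as in L-BFGS, we prove the bound $\Omega(\kappa^{2/3}\log(1/\varepsilon))$ in a dimension depending on $\kappa$ and $\varepsilon$. All steps in the examples also satisfy the strong Wolfe conditions with any Armijo parameter up to $1/2$.

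**Keywords:** conjugate gradient method; quasi-Newton method; conjugacy condition; line search; worst-case complexity

**Mathematics Subject Classification:** 90C25, 90C53, 90C60

## 1. Introduction

Conjugate gradient (CG) and quasi-Newton methods are standard tools for smooth minimization, and new formulas for both continue to appear. It is natural to ask how much can be gained by changing the formula.

Consider the problem
$$\min f(x),\quad x\in R^n, \tag{1.1}$$
where $f$ belongs to the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Let $\kappa=L/\mu$, and let $f^*$ be the minimum value. The iterates are $x_{k+1}=x_k+\alpha_kd_k$. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The step size is usually exact, or satisfies the Wolfe conditions
$$f_{k+1}-f_k\le\rho\, g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma\, g_k^Ts_k. \tag{1.2}$$
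To reduce $f-f^*$ by a factor $\varepsilon$, steepest descent needs of order $\kappa\log(1/\varepsilon)$ iterations in the worst case. Nesterov's method needs only $O(\sqrt\kappa\log(1/\varepsilon))$ [1].

Following earlier three-term methods [2, 3], Guo and Wan [4] proposed
$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(y_k-s_k)\,s_k-g_{k+1}^Ts_k\,y_k}{\max\{|s_k^T\bar y_k|,\ s_k^Ty_k\}},\qquad \bar y_k=\Big(I-\frac{g_{k+1}g_{k+1}^T}{\|g_{k+1}\|^2}\Big)y_k. \tag{1.3}$$
Their aim was to gain efficiency by combining sufficient descent with the conjugacy condition of Dai and Liao [5],
$$d_{k+1}^Ty_k=-t_k\,g_{k+1}^Ts_k. \tag{1.4}$$
They proved R-linear convergence for uniformly convex functions, and suggested looking for better directions in $\operatorname{span}\{g_{k+1},s_k,y_k\}$.

Quasi-Newton methods [6] pursue the same aim with much more memory. They use a symmetric matrix $H_{k+1}$ with
$$d_{k+1}=-H_{k+1}g_{k+1},\qquad H_{k+1}y_k=t_ks_k, \tag{1.5}$$
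where usually $t_k=1$. The secant equation in (1.5) implies (1.4).

Limitations are known for several particular methods. Nemirovsky and Yudin [7] showed that classical nonlinear CG methods are not accelerated. Das Gupta et al. [8] computed worst cases for a few steps of the PRP and FR methods, and Goujaud et al. [9] proved non-acceleration of the heavy-ball method. Closest to our work, Kuruzov et al. [10] proved non-acceleration of exact subspace minimization with a short window and slowly forgetting sums. They use one trajectory that all methods of their class must follow. Their search spaces always contain the current gradient, so their theorem does not apply to (1.5).

For BFGS with the Wolfe line search, Jin et al. [11] proved a global rate of the form $(1-c/\kappa)^k$. Ding et al. [12] gave a lower bound on its gradient norms, using a quadratic on which BFGS coincides with linear CG. The accelerated CG method of Karimi and Vavasis [13] switches to Nesterov steps when progress is poor. These results leave open whether some secant update is itself accelerated.

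We answer this question negatively for the exact line search, and for all symmetric, orthogonally invariant updates started from a multiple of the identity. The bounds are as follows, where $c$ and $C$ are absolute constants and $\kappa$ is large.

- With arbitrary rescaling and any memory length, the relative error can remain above $c(1-C\kappa^{-2/3})^k$ for any prescribed number of iterations (Theorem 1).
- With full memory and no rescaling, it can remain above $c(1-C/\kappa)^k$ forever, in a fixed dimension (Theorem 2). This class contains BFGS and every three-term method satisfying (1.4), and the bound is sharp for it.

In each case one function serves for all methods, even those whose parameters are random or are chosen with full knowledge of $f$.

The modified gradient-difference in (1.3) explains the mechanism. If $d_{k+1}^Ty_k=0$, then the cosine of the angle between $d_{k+1}$ and $-g_{k+1}$ is at most $\|\bar y_k\|/\|y_k\|$. We keep this ratio small by letting the gradient oscillate in length while it turns slowly.

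Conjugacy determines the direction in a plane. This fact underlies the nonconvex counterexamples of Powell [14], Dai [15] and Diao [16]. To change the plane without giving the method any freedom, we insert steps with $y_k$ parallel to $s_k$. Each such step prescribes an eigenvector of $H_{k+1}$. As in [8, 10], the function is then obtained by convex interpolation [17].

Section 2 defines the class of algorithms. Section 3 proves the lower bounds, Section 4 compares them with attainable rates, and Section 5 concludes.

## 2. Development of a general algorithm

In this section, we isolate the two properties of an update that the proofs use.

**Definition 1.** *Let $H$ be symmetric. A symmetric matrix $H^+$ is a* secant update *of $H$ at step $k$ if*

*(U1) $H^+y_k=ts_k$ for some real $t$;*

*(U2) every $H$-invariant subspace containing $s_k$, $g_k$ and $g_{k+1}$ is $H^+$-invariant.*

*Let $W$ be the smallest such subspace. The update is* unscaled *if $t=1$ and $H^+=H$ on $W^\perp$.*

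For a symmetric $H^+$, the equality $H^+=H$ on $W^\perp$ already implies (U2).

**Algorithm 1. (General secant algorithm)**

***Step 0.*** *Take $x_0\in R^n$ and $d_0=-g_0$. Set $k:=0$.*

***Step 1.*** *Let $x_{k+1}$ minimize $f$ on the line $x_k+Rd_k$. If $g_{k+1}=0$, stop.*

***Step 2.*** *Choose any $k'\in\{0,\dots,k\}$. Starting from any multiple of $I$, apply any secant updates at the steps $k',\dots,k$ in turn. Call the result $H$.*

***Step 3.*** *Set $d_{k+1}=-Hg_{k+1}$, which is required to be nonzero.*

***Step 4.*** *Set $k:=k+1$ and go to Step 1.*

The choices in Step 2 may be made anew at each iteration and may depend on anything. A run is called *unscaled* if $k'=0$ at every iteration and all its updates are unscaled.

**Proposition 1.** *With the exact line search and a multiple of $I$ as the initial matrix, the following methods are instances of Algorithm 1 whenever their directions are defined and nonzero.*

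*(i) Every rule $H^+=\Phi(H,s_k,g_k,g_{k+1})$, with arbitrary scalar parameters, that gives symmetric matrices satisfying (U1) and commutes with orthogonal changes of variables. The same holds for its limited-memory versions.*

*(ii) The Broyden family, including BFGS, DFP and SR1, and the PSB method. These runs are unscaled.*

*(iii) Every method with $d_0=-g_0$ and $d_{k+1}\in\operatorname{span}\{g_{k+1},s_k,y_k\}$ that satisfies (1.4). These runs are unscaled.*

*Proof.* (i) The orthogonal reflection in a subspace as in (U2) fixes all arguments of $\Phi$. It therefore commutes with $H^+$, which gives (U2).

(ii) The correction to $H$, or to $H^{-1}$, is symmetric. Its range lies in the span of $s_k$, $y_k$ and $Hy_k$, or of $s_k$, $y_k$ and $H^{-1}s_k$, and hence in $W$.

(iii) Since $s_k^Ty_k>0=s_k^Tg_{k+1}$, the vectors $y_k$ and $g_{k+1}$ are independent. The assignments $y_k\mapsto s_k$ and $g_{k+1}\mapsto-d_{k+1}$ extend to a symmetric map of $W$, because $g_{k+1}^Ts_k=0=-y_k^Td_{k+1}$. Let $H^+$ be this map on $W$, and $H$ on $W^\perp$. □

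**Remark 1.** *Part (i) covers self-scaling methods and L-BFGS with any memory and any scalar scaling. Part (iii) covers (1.3). It also covers the minimization, over $\operatorname{span}\{g_{k+1},s_k,y_k\}$, of any quadratic model whose Hessian maps $s_k$ to $y_k$. This is the secant version of the quadratic proposal in [4].*

**Remark 2.** *Algorithm 1 does not cover coordinate-dependent updates. Nor does it cover steps that violate (1.4), such as a restart with $-g_{k+1}$ at an arbitrary iteration.*

## 3. Conjugacy properties and convergence analysis

In this section, we construct trajectories that Algorithm 1 has to follow.

### *3.1. Forced iterations*

We prescribe data $(x_k,g_k,f_k)$ satisfying
$$g_{k+1}^Ts_k=0,\qquad f_k-f_{k+1}=-\tfrac12g_k^Ts_k>0. \tag{3.1}$$
Such steps satisfy (1.2), and also the strong Wolfe conditions, for all $\rho\le1/2$ and $\sigma\ge0$. Put
$$D(k,l)=f_l-f_k-g_k^T(x_l-x_k).$$
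Bounded data, finite or countable, are the points, gradients and values of some $f\in\mathcal F_{\mu,L}$ if, for all $k$ and $l$,
$$D(k,l)\ge\frac\mu2\|x_l-x_k\|^2+\frac{\|g_l-g_k-\mu(x_l-x_k)\|^2}{2(L-\mu)}.$$
This is [17, Theorem 4]; the countable case is [10, Lemma 3.4]. For $L\ge3\mu$, it therefore suffices that
$$D(k,l)\ge\mu\|x_l-x_k\|^2+\frac2L\|g_l-g_k\|^2. \tag{3.2}$$

The indices $k_0,\dots,k_1$ form a *phase* in a two-dimensional subspace $\Pi$ if their gradients and the steps between them lie in $\Pi$, and
$$s_{k_0}\parallel g_{k_0},\qquad s_{k+1}^Ty_k=0\quad(k_0\le k\le k_1-2),\qquad y_{k_1-1}\parallel s_{k_1-1}.$$
Consecutive phases share one index.

**Proposition 2.** *Let $f\in\mathcal F_{\mu,L}$ interpolate data that satisfy (3.1) and consist of consecutive phases. Started at $x_0$, Algorithm 1 produces $x_1$. Suppose that it has produced $x_0,\dots,x_{k+1}$, that step $k$ belongs to a phase in $\Pi$, and that $\Pi$ is invariant under the matrix $H$ of Step 2. Then the next iterate is $x_{k+2}$.*

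*Proof.* The first claim follows from $s_0\parallel g_0$ and $g_1^Ts_0=0$. For the second, $d_{k+1}\in\Pi$, and (U1) gives $d_{k+1}^Ty_k=-t\,s_k^Tg_{k+1}=0$. Thus $d_{k+1}$ spans the line $\Pi\cap y_k^\perp$.

This line contains $s_{k+1}$. Inside a phase, that is part of the definition. At the end of a phase, the line is spanned by $g_{k+1}$. By (3.1), $x_{k+2}$ is the unique minimizer along it. □

We shall fix a small $\delta$, large $q$, $M$ and $B$, a small $\nu$ and a large $T$, in this order. The integer $m$ is then taken sufficiently large. The symbols $c$, $C$ and $O(\cdot)$ involve positive constants independent of $m$ and of all indices. A constant $C_q$ depends only on $\delta,q$, and a constant $C_M$ only on $\delta,q,M$.

### *3.2. A slow planar arc*

Let $N=3m+9$ and $50\le\Gamma\le4q^3$. We define model gradients $p_0,\dots,p_N\in R^2$ such that
$$p_{k+2}\parallel p_{k+1}-p_k\qquad(0\le k\le N-2). \tag{3.3}$$

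*The head.* Put $G=3(q^3-1)(q+1)/q$ and
$$\begin{aligned}&p_0=(0,-G),\quad p_1=3(q^5-q^2,0),\quad p_2=3(q^3-q^2,\ q-1/q),\quad p_3=3(q^3,-1/q),\\&p_4=3(1,-1/q),\quad p_5=(3,0),\quad p_6=(0,-3).\end{aligned}$$

*The cells.* Put $w_i=\max\{3\cdot2^{-i},1/m\}$ for $0\le i\le m$. For $i<m$, choose $v_i\in(8,10)$ with
$$\frac{11v_i}{(11-v_i)(v_i-1)}=\frac{10w_{i+1}}{w_i}.$$
This is possible because the right side lies in $[5,10]$, while the left side equals $88/21$ at $8$ and $110/9$ at $10$. Put
$$\tau_0=1,\qquad\tau_i'=\tau_i-\frac{w_i}{v_i-1},\qquad\tau_{i+1}=\tau_i'+10w_{i+1}.$$
Then $9w_{i+1}\le\tau_{i+1}-\tau_i\le10w_{i+1}$, so that $14<\tau_1<\dots<\tau_m\le41$. For $0\le i<m$, cell $i$ consists of
$$p_{7+3i}=(1,\tau_i),\qquad p_{8+3i}=(1,\tau_i+w_i)/v_i,\qquad p_{9+3i}=(1,\tau_i')/11.$$

*The tail.* By continuity, there is $v_*\in(10,11)$ for which $t_*=\tau_m+10w_mv_*/(11-v_*)$ equals $\Gamma v_*$. In particular $t_*\ge500$. Put
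$$p_{N-2}=(1,\tau_m)/v_*,\qquad p_{N-1}=(1,t_*)/v_*,\qquad p_N=(0,\Gamma).$$

For $k\le6$, (3.3) follows by substitution. For $k\ge7$, it follows because $(1,t')/v'-(1,t)/v$ has slope $t'+v'(t'-t)/(v-v')$, and is vertical when $v=v'$.

*The steps.* Each step $\xi_k$ will be orthogonal to $p_{k+1}$, with $\lambda_k=-p_k^T\xi_k>0$. The three steps of cell $i$ are
$$\frac\delta m(-\tau_i-w_i,\,1),\qquad-\frac\delta m(-\tau_i',\,1),\qquad\frac1m(-\tau_{i+1},\,1).$$
We call the first two *short* and the third *long*. The other steps are determined by
$$\lambda_k=\frac{M^{7-k}}m\ \ (k=0,1,2,3,5,6),\qquad\lambda_{N-2}=\frac{M^8}m,\qquad\xi_k=\frac{p_{k+1}-p_k}{m^2}\ \ (k=4,\ N-1). \tag{3.4}$$
Define points and values by $z_{k+1}=z_k+\xi_k$, $z_0=-z_N$ and $\phi_{k+1}=\phi_k-\lambda_k/2$. By (3.3) and (3.4), the indices $0,\dots,5$ and $5,\dots,N$ form two phases.

We have $1/11\le\|p_k\|\le C_q$ and $\|\xi_k\|\le C_M/m$. The $\lambda_k$ of all cells sum to at most an absolute constant times $1/m$. Hence
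$$1/m\le\phi_5-\phi_N\le\phi_0-\phi_N\le C_M/m.$$
The total displacement of cell $i$ is
$$\zeta_i=\frac1m(-\hat\tau_i,1),\qquad0\le\hat\tau_i-\tau_{i+1}\le2\delta w_i. \tag{3.5}$$
Thus $14\le\hat\tau_i\le42$ and $\hat\tau_{i+1}-\hat\tau_i\ge1/m$. Let $\Delta(k,l)=\phi_l-\phi_k-p_k^T(z_l-z_k)$.

**Lemma 1.** *The model has the following properties.*

*(a) $\Delta(k,l)\ge c(k-l)^2/m^2$ for all $k,l$.*

*(b) $\Delta(k,l)\ge c/m$ if $k\ne l$, $\min\{k,l\}\le6$ and $\{k,l\}\neq\{4,5\}$.*

*(c) $\Delta(k,N)\ge M^8/(3m)$ for $k\le N-2$.*

*(d) Let $\hat p_k=p_k/\|p_k\|$, and let $K$ be the convex hull of the points $\pm z_l$. There is an absolute constant $c_0>0$ such that, for all $k$ and all $z\in K$,*
$$\hat p_k^T(z_k-z)\ge c_0\|z_k-z\|^2-C_M/m,\qquad\hat p_k^Tz_k\ge c_0.$$

*Proof.* Put $E_{ki}=-p_k^T\xi_i-\lambda_i/2$. Then
$$\Delta(k,l)=\sum_{i=k}^{l-1}E_{ki}\quad(l>k),\qquad\Delta(k,l)=-\sum_{i=l}^{k-1}E_{ki}\quad(l<k). \tag{3.6}$$
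By construction $E_{kk}=\lambda_k/2$ and $E_{k,k-1}=-\lambda_{k-1}/2$. By (3.3), $E_{k,k+1}=\lambda_{k+1}/2$. We prove (a)–(c) in four cases.

*Case 1: $7\le k,l\le N-2$.* Let $p_k=(1,t)/v$ belong to cell $a$, where the index $N-2$ counts as cell $m$. For the long step of cell $b$,
$$mE=\frac{\tau_{b+1}-t}v-\frac{5w_{b+1}}{11}.$$
If $b\ge a$, then $\tau_{b+1}-t\ge7w_{b+1}$. If $b<a$, then $\tau_{b+1}-t\le w_{b+1}/7$. Since $1\le v\le11$, this step contributes at least $cA_b/m$ to (3.6) in both cases, where $A_b=|t-\tau_{b+1}|+w_b$.

The short steps of cell $b$ contribute at most $C\delta A_b/m$ in absolute value, and $A_b\le CA_{b-1}$. These constants are absolute. Hence, for small $\delta$, the short steps of a cell $b>a$ cost at most half the contribution of the preceding long step. Those of a cell $b<a$ cost at most half the contribution of the following one.

Each short step of cell $a$ contributes at least a quarter of its $\lambda$, which is at least $c/m^2$. The identities after (3.6) show this except for the third gradient and the first step of the cell. For that pair, $-p_k^T\xi_{k-2}/\lambda_{k-2}\le8/77$. Finally $A_b\ge c(1+|a-b|)/m$, and summation gives (a).

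*Case 2: $7\le k\le N-2$, and $l\ge N-1$ or $l\le6$.* For $i=N-2$ and $i=N-1$ we have $-p_k^T\xi_i/\lambda_i\ge v_*/v\ge10/11$. With Case 1, this gives (a) and (c) for $l\ge N-1$.

For the head, write $\xi_i=-\lambda_i\eta_i/3$. Then
$$\eta_0=\Big(0,-\frac3G\Big),\quad\eta_1=\Big(\frac1{q^5-q^2},-\frac3G\Big),\quad\eta_2=\frac{(1,q^4)}{q^5-q^2},\quad\eta_3=\frac{(1,q)}{q^3-1},\quad\eta_5=(1,0),\quad\eta_6=(1,-1).$$
For these $i$ and every $k$ with $i<k\le N-2$, we have $p_k^T\eta_i\le1$ once $q$ is large. Hence $-E_{ki}\ge\lambda_i/6$, while $E_{k4}=O(m^{-2})$. With Case 1, this gives (a) and (b) for $l\le6$. The same estimate covers $l<k\le6$.

*Case 3: $k\le6$ and $l>k$.* If $k\ne4$, the term $\lambda_k/2$ dominates the other head terms for large $M$. If $k=4$ and $l\ge6$, the term $E_{45}=\lambda_5/2$ does so. By (3.5), $-p_k^T\zeta_i\ge c/m$ for all $i$. The cell steps therefore contribute at least $c(l-7)/m-C_q/m$, and the dominant head term absorbs $C_q/m$. Tail terms are $O(1/m)$. They occur only when all $m$ cells are present, and then the sum exceeds a positive constant. Also $\Delta(4,5)=\Delta(5,4)=\lambda_4/2\ge c/m^2$.

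*Case 4: $k\ge N-1$.* Both orders of the pair $\{N-1,N\}$ give $\lambda_{N-1}/2\ge c/m^2$. Moreover $p_k^T\xi_{N-2}\ge0$ and $p_k^T\zeta_i\ge c/m$. For $l\le N-2$, it follows that
$$\Delta(k,l)\ge\frac{M^8/2+c(N-l)-C_qM^7}m.$$
This completes the proof of (a)–(c).

For (d), consider the centrally symmetric convex polygon with edges $\zeta_0,\dots,\zeta_{m-1},-\zeta_0,\dots,-\zeta_{m-1}$, starting at $z_7$. Every $\pm z_l$ is within $C_M/m$ of a vertex. The signs of the numbers $p_k^T\zeta_i$ show that $p_k$ is an outer normal at a vertex within $C_M/m$ of $z_k$.

The edges have lengths between $14/m$ and $43/m$, and their directions differ by angles of at least $c/m$. Walk from the supporting vertex in either sense, up to the opposite supporting line. The first $i$ edges make angles with the supporting line that lie in $[0,\pi]$ and are $c/m$-separated. Summing their sines shows that the depth reached is at least $(ci^2-C)/m^2$, with absolute constants.

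Every vertex is reached in this way, so the first inequality holds at the points $\pm z_l$. It extends to $K$ because $c_0\|z_k-z\|^2+\hat p_k^Tz$ is convex in $z$. Averaging it over $z=\pm z_N$ gives the second inequality. □

### *3.3. General updates*

We first place copies of the second phase in successive coordinate planes.

**Theorem 1.** *There are absolute constants $c,C,\kappa_0>0$ with the following property. For every $\kappa\ge\kappa_0$ and every integer $k_{\max}\ge1$, there are a dimension $n$, a function $f\in\mathcal F_{\mu,L}$ on $R^n$ with $L/\mu=\kappa$, and a point $x_0$, such that all runs of Algorithm 1 have the same iterates $x_0,\dots,x_{k_{\max}}$. These satisfy (3.1) and*
$$f_k-f^*\ge c\,(1-C\kappa^{-2/3})^k\,(f_0-f^*),\qquad0\le k\le k_{\max}.$$

*Proof.* Put $r=1-B/m$, $\Gamma=150r$ and $F=(\phi_5-\phi_N)/(1-r^2)$. Choose $B$ so that $F\le1/100$. Let $e_0,e_1,\dots$ be orthonormal, and let superscripts denote planar coordinates. Block $j\ge0$ has the model indices $5,\dots,N$, with
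$$g_{j,k}=r^j\big(50p_k^{(1)}e_j+p_k^{(2)}e_{j+1}\big),\quad s_{j,k}=r^j\big(\xi_k^{(1)}e_j/50+\xi_k^{(2)}e_{j+1}\big),\quad f_{j,k}=r^{2j}(F+\phi_k-\phi_5).$$
The last gradient and value of each block equal the first ones of the next, and we identify these two points. Each block is a phase in $\operatorname{span}\{e_j,e_{j+1}\}$, and $D=r^{2j}\Delta$ inside it.

We claim that, if the earlier of two points lies in block $j$, then in either order
$$D\ge c\Big(\frac{\|x-x'\|^2}m+\frac{r^{2j}}{m^2}\Big). \tag{3.7}$$
Inside a block this is Lemma 1(a). Otherwise, let the gradient in $D$ be $g_{j,k}$, where $j$ now denotes its block, and rescale so that $r^j=1$.

Suppose that the other point $(x',f')$ comes after block $j$. We may assume $k<N$. Then
$$D=\Delta(k,N)+p_k^{(2)}a-(f_{j,N}-f'),\qquad a=e_{j+1}^T(x_{j,N}-x')\in[0,43/50].$$
Here $f_{j,N}-f'\le F$. Since $\Delta(5,N)\ge42-O(1/m)$ and $\Delta(6,N)=3+O(1/m)$, we get $D\ge c$ for $k=5,6$.

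Let $k\ge7$, so that $p_k^{(2)}\ge1/20$. If $x'$ comes after all cell steps of block $j+1$, then $a\ge1/4$ and again $D\ge c$. If not, then $f_{j,N}-f'\le C_qM^2/m$, and Lemma 1(c) gives $D\ge c/m$ for $k\le N-2$. For $k=N-1$ we have $p_k^{(2)}=\Gamma$. Thus $D=\Delta(N-1,N)+r^2\Delta(5,l)\ge c/m$, where $x'=x_{j+1,l}$. Squared distances are at most $C$ between adjacent blocks and at most $Cm$ in general, so (3.7) follows.

Suppose next that the other point lies in a block $j'<j$. We may assume $k>5$. We have $p_k^{(1)}\ge0$, and no earlier point has a larger $e_j$-coordinate than $x_{j,5}$. Hence
$$D\ge\Delta(k,5)+f'-f_{j,5}\ge\frac cm\sum_{i=j'}^jr^{2(i-j)}.$$
The squared distance is at most $C$ times the same sum. This proves (3.7).

Consequently (3.2) holds with $\mu=c/m$ and $L=Cm^2$. Keep finitely many blocks, enough for the last value to be at most $f_{k_{\max}}/2$, and interpolate.

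Consider now any chain of updates in Step 2. We claim that, after an update at a step of block $j$, all subspaces $\operatorname{span}\{e_j,\dots,e_i\}$ with $i>j$ are invariant. They are invariant under the initial multiple of $I$, and (U2) preserves this within the block. At its last step $y\parallel s\parallel e_j$, so $e_j$ becomes an eigenvector by (U1). By symmetry, $e_j^\perp$ is then invariant. Intersecting with it gives the subspaces needed for block $j+1$. By Proposition 2, every run follows the data.

Since $f^*$ is at most the last value,
$$\frac{f_k-f^*}{f_0-f^*}\ge\frac{f_k}{2f_0}\ge\frac12r^{2+2k/(N-5)}\ge c\Big(1-\frac C{m^2}\Big)^k.$$
Take $m$ of order $\kappa^{1/3}$, and enlarge $L$ so that $L/\mu=\kappa$. □

### *3.4. Unscaled updates*

For an unscaled update, the last step of a phase prescribes an eigenvalue as well as an eigenvector. If this eigenvalue is always the same, the matrix forgets the earlier planes. We can then reuse directions and move each arc only slightly away from its predecessors. The next lemma provides the required motion.

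**Lemma 2.** *There are absolute constants $c_1,C_1>0$ such that, for each $T$, there is a dimension $d$ with the following property. For every sufficiently small $h>0$, there are unit vectors $\omega_0,\omega_1,\ldots\in R^d$ with $\|\omega_{j+1}-\omega_j\|=h$ such that, whenever $0<\theta=h^2|i-j|\le T+1$,*
$$\omega_i^T\omega_j\ge0,\qquad\max\{h^2,\ c_1\min\{\theta,1\}\}\le\|\omega_i-\omega_j\|^2\le C_1\theta,$$
*and $\omega_i^T\omega_j=0$ if also $\theta\ge C_1$.*

*Proof.* Assouad's theorem [18] states that a doubling metric space, equipped with the square root of its metric, has a bi-Lipschitz embedding into some Euclidean space. Apply it to the circle $R/4Z$, shrink the image, and lift it to a small spherical cap. This gives a 4-periodic curve $\psi$ of unit vectors with positive inner products, such that
$$c|t-t'|\le\|\psi(t)-\psi(t')\|^2\le C|t-t'|\qquad(|t-t'|\le2).$$
For an integer $i$ and $0\le a\le1$, put $\chi(i+a)=\cos(\pi a/2)e_i+\sin(\pi a/2)e_{i+1}$, with indices modulo a large integer $S$. The curve $\omega(t)=\psi(t)\otimes\chi(t)$ has nonnegative inner products and satisfies bounds of the same form, with constants independent of $S$. Moreover $\omega(t)\perp\omega(t')$ for $2\le|t-t'|\le S-2$.

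Let $t_0=0$. Let $t_{j+1}$ be the largest $t\in[t_j,t_j+2]$ with $\|\omega(t)-\omega(t_j)\|\le h$. Then this distance equals $h$, and $ch^2\le t_{j+1}-t_j\le Ch^2$. The vectors $\omega_j=\omega(t_j)$ have the required properties once $S$ is large in terms of $T$. □

Put
$$r=1-\frac Bm,\qquad h^2=\frac B{\nu m},\qquad\Gamma=rG,\qquad F=\frac{\phi_0-\phi_N}{1-r^2}.$$
Choose $B$ so that $F\le\min\{1,c_0/44\}$. Note that $F\ge1/(2B)$. Define
$$P_j=\frac{(-1)^j\omega_j}{\sqrt{1-h^2/4}},\qquad u_j=\frac{P_{j+1}-P_j}2.$$
Then $\|u_j\|=1$ and $\|u_j+u_{j-1}\|\le2h$. Also
$$u_j^TP_i=(-1)^{i+j+1}\Big(1-\frac{\|\omega_i-\omega_j\|^2+\|\omega_i-\omega_{j+1}\|^2-h^2}{4-h^2}\Big). \tag{3.8}$$

We work in $R^{2d}$ and write $(a,b)\otimes u=(au,bu)$. Block $j$ is a copy of the whole model. Its gradients and steps are the images of $p_k$ and $\xi_k$ under
$$(a,b)\mapsto r^j(au_j,-bu_{j-1})\ \text{ in the first phase},\qquad(a,b)\mapsto r^j(a,b)\otimes u_j\ \text{ in the second}.$$
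The two maps agree on $p_5$. The values are $f_{j,k}=r^{2j}(F+\phi_k-\phi_0)$. Again the end of each block matches the start of the next. Block $0$ starts at index $5$. Each point $x_{j,k}$ is defined as minus the sum of all subsequent steps, so the data tend to $(0,0,0)$.

**Lemma 3.** *Let $x$ and $x'$ be the points of two different data indices, in blocks $j$ and $j'$. Then, in either order,*
$$D\ge c\big(\|x-x'\|^2+m^{-2}\max\{r^{2j},r^{2j'}\}\big). \tag{3.9}$$

*Proof.* Rescale so that $r^j=1$. Note that $u_j^Tu_{j\pm1}=-1+O(1/m)$.

*Case 1: one block.* If the model indices $k,l$ belong to one phase, then $D=\Delta(k,l)$. Otherwise $D=\Delta(k,l)+O(|k-l|/m^2)$. In that case Lemma 1(a),(b) give $\Delta(k,l)\ge c(1/m+(k-l)^2/m^2)$, which absorbs the error. Since $\|x-x'\|\le C|k-l|/m$, (3.9) follows.

*Case 2: both points near a common junction.* Let $x=x_{j,k}$ with $3N/4\le k<N$, and $x'=x_{j+1,l}$ with $1\le l\le N/4$. The two orders give
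$$D_1=\Delta(k,N)+\sum_{i<l}\big(p_k^T\xi_i-\lambda_i/2+O(m^{-2})\big),$$
$$D_2=r^2\Delta(l,0)+\sum_{i\ge k}\big(-p_l^T\xi_i+\lambda_i/2+O(m^{-2})\big).$$
The slopes in the last quarter of the cells exceed those in the first quarter by at least $4$. By (3.5), $p_k^T\zeta_i\ge c/m$ for the cells occurring in $D_1$, and $-p_l^T\zeta_i\ge c/m$ for those occurring in $D_2$.

For $k\le N-2$, we obtain $D_1\ge\Delta(k,N)+(cl-C_qM^7)/m$. By Lemma 1(c), this is at least $\Delta(k,N)/2+cl/m$. For $k=N-1$, we have $p_k^T\xi_0=r\lambda_0$, and so $D_1\ge(M^7/3+cl-C_qM^6)/m$. Finally $p_l^T\xi_{N-2}<0$ and $\xi_{N-1}=O(m^{-2})$, so
$$D_2\ge r^2\Delta(l,0)+\big(M^8/3+c(N-k)-C_q\big)/m.$$
By Lemma 1(a), both $D_1$ and $D_2$ are at least $c(N-k+l)^2/m^2$. This gives (3.9).

For the remaining cases, assign each junction to the earlier block. Let the gradient in $D$ be $g=g_{j,k}$, taken at $x$, and let $x'=x_{j',l}$. Put $\theta=h^2|j-j'|$ and $\beta=r^{j'-j}$. Then
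$$D=F(\beta^2-1)+g^T(x-x')+R_0,\qquad|R_0|\le C_M(1+\beta^2)/m. \tag{3.10}$$
We compare the points with
$$\bar x_{i,k}=r^i\big(z_N\otimes P_i+(z_k+z_N)\otimes u_i\big).$$
Within block $i$, the difference $x_{i,k}-\bar x_{i,k}$ changes by at most $C_Mr^ih/m$, because only the first five steps contribute. At the next junction it changes by $(1-r)r^i\,z_N\otimes P_{i+1}$. Thus it changes by at most $C_M\nu h^2r^i$ per block. Summing the junction terms in pairs, with $P_i+P_{i+1}=O(h)$, also gives
$$x_{i,k}-\bar x_{i,k}=O(hr^i). \tag{3.11}$$

*Case 3: the remaining pairs with $0<\theta\le C_1+1$.* Project the points $\bar x_{j,k}$ and $\beta^{-1}\bar x_{j',l}$ onto the plane $R^2\otimes u_j$. Their components orthogonal to this plane have norms at most $C\sqrt\theta$, with $C$ absolute. The first point projects to $z_k$. The second projects to
$$z=\frac{A+A'}2z_N+\frac{A'-A}2z_l\in\max\{|A|,|A'|\}\,K,\qquad A=u_j^TP_{j'},\quad A'=u_j^TP_{j'+1}.$$
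We claim that, for an absolute constant $c_2>0$,
$$\hat p_k^T(z_k-z)\ge c_2\big(\theta+\|z_k-z\|^2\big)-C_M/m. \tag{3.12}$$
Since $z\in K$, Lemma 1(d) gives the quadratic term. By averaging, it suffices to obtain the term $\theta$ separately.

If $|j-j'|\ge2$, then (3.8) and Lemma 2 give $\max\{|A|,|A'|\}\le1-c\theta$. The two inequalities of Lemma 1(d) then give the term $\theta$.

If $j'=j\pm1$, put $J=\pm z_N$. By (3.8), $z=bJ-(1-b)z_l$ with $ch^2\le b\le Ch^2$. Lemma 1(d) gives the lower bound
$$c_0\big(b\|z_k-J\|^2+(1-b)\|z_k+z_l\|^2\big)-C_M/m.$$
As Cases 1 and 2 are excluded, $\|z_k-J\|+\|z_l+J\|$ exceeds a positive absolute constant. So does $\|z_k-J\|+\|z_k+z_l\|$, and (3.12) follows.

For $k\ge5$, we have $g/\|g\|=\hat p_k\otimes u_j$. For $1\le k\le4$, there is the additional term $-\hat p_k^{(2)}(0,u_j+u_{j-1})$, where $|\hat p_k^{(2)}|\le1/q$. The vector $u_j+u_{j-1}$ has norm at most $2h$, and its component along $u_j$ is at most $2h^2$. The additional term therefore contributes at most $C\theta/q$, with $C$ absolute.

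Finally $|\beta-1|\le C\nu\theta$ and $1/m\le\nu\theta$. The vector $x-x'$ differs from $\bar x_{j,k}-\beta^{-1}\bar x_{j',l}$ by at most $C_M\nu\theta$. Hence (3.10) yields
$$D/\|g\|\ge c_2\big(\theta+\|z_k-z\|^2\big)-C\theta/q-C_M\nu\theta.$$
For large $q$ and small $\nu$, the right side is at least half its first term. Since $\|x-x'\|^2\le C(\theta+\|z_k-z\|^2)$, (3.9) follows.

*Case 4: $\theta>C_1+1$.* By (3.11) and Lemma 1(d), $g^Tx\ge c_0/12$. If $\theta\le T$, Lemma 2 gives $g^T\bar x_{j',l}=0$, and so $g^Tx'=O(h\beta)$. If $\theta>T$, then $|g^Tx'|\le C_q\beta$, and either $\beta\le e^{-\nu T}$ or $\beta\ge e^{\nu T}$. For large $T$, (3.10) gives $D\ge c(1+\beta^2)$ in all these cases. This implies (3.9). □

It remains to make the matrix forget its initial scale. Let $a_0$ be the first gradient of the data, and let $b_1,\dots,b_{2d-1}$ be an orthogonal basis of $a_0^\perp$.

**Lemma 4.** *One can place $2d-1$ phases before the data so that the following hold.*

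*(a) Counted backwards, the $i$th added phase lies in a plane orthogonal to $b_{i+1},\dots,b_{2d-1}$, and its last step satisfies $s=y/m^2\parallel b_i$.*

*(b) The enlarged data satisfy (3.1), and (3.2) with $\mu=c$ and $L=Cm^2$. All values are at most $C$.*

*Proof.* We add the phases one at a time. Before the $i$th addition, let $(x,a,\varphi)$ be the first data point. We maintain the following properties, which hold initially by Lemma 3.

- Assertion (b) holds, and $D\ge c/m^2$ for all pairs involving the first point.
- All points are bounded, and $c\le\|a\|\le C$.
- All gradients have norm at most $Cm$, and their projections onto $\operatorname{span}\{a,b_i,\dots,b_{2d-1}\}$ are bounded.
- The vector $a$ is orthogonal to $b_i,\dots,b_{2d-1}$.

Let $b\parallel b_i$ with $\|b\|=\|a\|$. Choose a small constant $\gamma$, a large constant $Q$ and a still larger constant $\Lambda$. Put $e=\gamma/m$ and
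$$g'=a+eb,\qquad g''=\frac Qea+eb,\qquad g'''=g''-\frac{\|g''\|^2}{g''^Tg'}\,g'.$$
Then $g'''\perp g''$, and $g'''=-Qb+o(1)$ as $m\to\infty$. Define
$$x'=x+\frac{eb}{m^2},\qquad x''=x'+\Lambda\,\frac{ea-b}{(Q-e)\|a\|^2},\qquad x'''=x''+\Lambda\,\frac{g'''}{\|g'''\|^2}.$$
Give these points the gradients $g',g'',g'''$, and the values required by (3.1). The points $x''',x'',x',x$ form a phase as in (a). Each of its first two steps lowers the value by $\Lambda/2$.

For the pair $x',x$, both orders give $D=e^2\|b\|^2/(2m^2)$, which satisfies (3.2). For any other old point $x_l$,
$$D(x',x_l)\ge D(x,x_l)-e\|b\|\,\|x_l-x\|,\qquad D(x_l,x')\ge D(x_l,x)-O(m^{-3}).$$
For small $\gamma$, each right side is at least half its first term.

Now let $x_l$ be $x'$ or an old point. Since $a^T(x_l-x')\le0$, we have $D(x'',x_l)\ge\Lambda/2-C$. Also $D(x''',x_l)\ge\Lambda-CQ$. The vectors $x''-x'$ and $x'''-x''$ lie in $\operatorname{span}\{a,b\}$ and have norms at most $C\Lambda/Q$. Therefore $D(x_l,x'')$ and $D(x_l,x''')$ are at least $\Lambda(1/2-C/Q)$. The constants $C$ here do not depend on $Q$ or $\Lambda$. Both orders of the pair $x'',x'''$ give $\Lambda/2$.

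Thus $D\ge c$ for all pairs involving $x''$ or $x'''$, and (3.2) holds with new constants. The only new gradient of order $m$ is $g''$, which is orthogonal to $g'''$ and to $b_{i+1},\dots,b_{2d-1}$. All four properties are preserved, and the number of additions does not depend on $m$. □

**Theorem 2.** *There are absolute constants $n,c,C,\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$, there are a function $f\in\mathcal F_{\mu,L}$ on $R^n$ with $L/\mu=\kappa$, and a point $x_0$, such that all unscaled runs of Algorithm 1 have the same iterates. These satisfy (3.1) and*
$$f_k-f^*\ge c\,(1-C/\kappa)^k\,(f_0-f^*)\qquad\text{for all }k\ge0.$$

*Proof.* Take $n=2d$ and interpolate the data of Lemma 4. Since they tend to $(0,0,0)$, we have $f^*=0$.

Consider any chain of unscaled updates along the data, starting from $\gamma_0I$. If the plane $\Pi$ of a phase is invariant at its start, it remains so throughout the phase, and the matrix does not change on $\Pi^\perp$. At the last step, $H^+y=s=y/m^2$. Thus the direction in $\Pi$ orthogonal to the new gradient receives the eigenvalue $m^{-2}$.

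We claim that, at the start of the $i$th added phase with current gradient $g$, the matrix equals $m^{-2}I$ on $V_i=\operatorname{span}\{b_{i+1},\dots,b_{2d-1}\}$ and $\gamma_0I$ on $(V_i+Rg)^\perp$. This is clear for $i=2d-1$. If it holds for $i$, then $g$ is an eigenvector. The plane of the phase contains $g$ and is orthogonal to $V_i$, so it is invariant. The preceding paragraph then gives the claim for $i-1$.

After the added phases, the matrix equals $m^{-2}I$ on $g^\perp$. Every plane containing $g$ is then invariant, and each further phase restores this property for its final gradient. By Proposition 2, every unscaled run follows the data.

Finally $f_0\le C$ and $f_k\ge Fr^{4+2k/N}\ge c(1-C/m^2)^k$. Take $m$ of order $\sqrt\kappa$, and enlarge $L$ so that $L/\mu=\kappa$. □

**Remark 3.** *By (3.1), Theorems 1 and 2 also limit every guarantee for these methods that is valid for all Wolfe, or all strong Wolfe, steps with $\rho\le1/2$. They make no claim about a particular inexact procedure that returns other steps.*

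**Remark 4.** *For any finite number of iterations, $f$ can be taken infinitely differentiable. Mollify it, and restore the values and gradients at finitely many data points by adding affine functions multiplied by fixed bump functions. The correction tends to zero in $C^2$, so the result lies in $\mathcal F_{\mu/2,2L}$. The infinite trajectory does not contradict the superlinear convergence of BFGS, whose proofs assume more smoothness at the minimizer.*

## 4. Comparison with attainable rates

In this section, two elementary upper bounds place the theorems in context. The first shows that Theorem 2 is sharp for its class. Its proof uses an angle recursion of the kind introduced by Powell [19].

**Proposition 3.** *For $f\in\mathcal F_{\mu,L}$, the method (1.3) with $d_0=-g_0$ and the exact line search satisfies $f_k-f^*\le(1-1/\kappa)^k(f_0-f^*)$.*

*Proof.* Assume $g_k\neq0$. Under the exact line search, (1.3) is the Hestenes–Stiefel direction
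$$d_{i+1}=-g_{i+1}+\frac{g_{i+1}^Ty_i}{d_i^Ty_i}d_i,$$
with $g_{i+1}\perp d_i$ and $d_i^Ty_i=\|g_i\|^2$. Bessel's inequality gives
$$\frac{\|d_{i+1}\|}{\|g_{i+1}\|}\le\frac{\|y_i\|}{\|g_i\|}\,\frac{\|d_i\|}{\|g_i\|}.$$
Since $\|d_k\|\ge\|g_k\|$, the numbers $a_i=\|y_i\|^2/\|g_i\|^2$ satisfy $\prod_{i<k}a_i\ge1$. Moreover
$$f_i-f_{i+1}\ge\frac{\|y_i\|^2}{2L}\ge\frac{a_i}\kappa(f_i-f^*).$$
Two applications of the arithmetic–geometric mean inequality give $\prod_{i<k}(1-a_i/\kappa)\le(1-1/\kappa)^k$. □

The second shows that descent, three terms and the exact line search are compatible with acceleration once (1.4) is dropped. It adapts Nesterov's argument [1] to line searches, in the spirit of Drori and Taylor [20].

**Proposition 4.** *Given $\mu$ and $L$, there is a method with the exact line search, $g_k^Td_k=-\|g_k\|^2$ and $d_{k+1}\in\operatorname{span}\{g_{k+1},s_k,y_k\}$, such that for all $f\in\mathcal F_{\mu,L}$,*
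$$f_{k+1}-f^*\le2\sqrt\kappa\,(1-\kappa^{-1/2})^k(f_0-f^*).$$

*Proof.* Let $a=\kappa^{-1/2}$, and let $x^*$ be the minimizer. For a pair $(x,v)$ with $g=\nabla f(x)\ne0$, put
$$d=-\frac gL+a(v-x),\qquad V=f(x)-\frac{\|g\|^2}{2L}-f^*+\frac\mu2\|v-x^*\|^2.$$
Start from $v=x=x_0$. Let $x^+=x+\alpha d$, where $\alpha$ is exact if $g^Td<0$ and $\alpha=0$ otherwise. Put $g^+=\nabla f(x^+)$ and $v^+=(1-a)v+a(x^+-g^+/\mu)$.

Expand $\|v^+-x^*\|^2$, and use strong convexity at $x^+$ together with
$$f(x^+)+g^{+T}(x-g/L-x^+)\le f(x)-\|g\|^2/(2L).$$
This gives
$$V^+\le(1-a)\big(V+((1+a)\alpha-1)\,g^{+T}d\big)\le(1-a)V.$$
Steps with $\alpha=0$ need no new evaluation and move $v$ towards $x-g/\mu$. Only finitely many of them occur in succession, and we do not count them as iterations.

At a counted step, $v_k-x_k\in\operatorname{span}\{g_k,s_k\}$, so the next direction has three terms. Rescaling it gives the descent identity. The search line contains $(x_k-g_k/L+av_k)/(1+a)$, whence $f_{k+1}-f^*\le\sqrt\kappa\,V_k$. Finally $V_0\le2(f_0-f^*)$. □

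## 5. Conclusions

Under the exact line search, no symmetric, orthogonally invariant secant update started from a multiple of the identity is accelerated on $\mathcal F_{\mu,L}$. For unscaled updates, the best worst-case complexity is $\Theta(\kappa\log(1/\varepsilon))$, already in a fixed dimension. The three-term direction (1.3) attains this order, and storing a full matrix does not improve it. Accelerated three-term methods exist, but under this line search they must give up conjugacy at some iterations.

Two questions remain. For rescaled and limited-memory updates, our bounds place the optimal exponent of $\kappa$ between $2/3$ and $1$. Also, the dimension and the constants in Theorem 2 are large, and the smallest dimension in which it holds is unknown.
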